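# Sensing Capacity of Sensor Networks: A Short Proof of the Rate-Distortion Upper Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Aeron, Zhao and Saligrama bound the sensing capacity of an i.i.d. sparse signal under noisy Gaussian projections by $\frac12\log(1+\alpha\rho)/R_X(d_0)$, where $\alpha$ is the sparsity ratio, $\rho$ the SNR and $R_X$ the rate distortion function. We prove this bound by computing one expectation and applying Jensen's inequality to it. The proof uses no Fano inequality, chain rule, data processing inequality or differential entropy, and it treats discrete and continuous signals together. It covers Hamming distortion on discrete alphabets and squared error at every level $d_0\ge0$. It also covers any additive distortion for which some constant estimate has finite mean distortion, at all levels except possibly one. An example shows that this exception cannot be removed in general.**

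## I. Introduction

Suppose that $m$ sensors each report a noisy projection of a signal $\mathbf X\in\mathbb R^n$, and that a fusion center must recover $\mathbf X$ to within distortion $d_0$ with probability tending to one. The largest ratio $n/m$ that permits this is the *sensing capacity*, a notion due to Rachlin, Negi and Khosla [10]. The main theorem of Aeron, Zhao and Saligrama [3, Theorem 3.1] bounds it in terms of the SNR, the sparsity and the rate distortion function of the signal.

The proof in [3] combines a modified Fano inequality with a log-determinant estimate. It is carried out for Hamming distortion over a restricted range of $d_0$ and is outlined for continuous signals. The Fano inequalities for general distortions in [1], [2] subtract a correction term from the rate distortion function. The shortest earlier route we know is Shannon's source-channel converse [14], applied to compressed sensing by Sarvotham, Baron and Baraniuk [12]. It passes through a chain of information inequalities, each with its own proof. Kostina and Verdú [8] avoid that chain by a change of measure, but they need the optimal test channel of the rate distortion problem and its optimality conditions.

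The proof given here needs neither. It uses a change of measure as in [8], but takes the test channel *from the estimator under study*, by looking at one randomly chosen coordinate of the signal and of its estimate. The normalization that [8] obtains from optimality then says only that conditional probabilities sum to one. The only information-theoretic result we quote is the convexity of mutual information on finite alphabets, and it serves only to remove an $o(1)$ term at the end.

Section II describes the model and Section III states the theorem. Section IV extends it to other sensing matrices. Section V compares the argument with earlier ones and credits its ingredients. The Appendix contains the complete proof.

## II. Problem Set-up

Logarithms are to base 2, and $\ln$ is the natural logarithm.

### A. The signal and the sensing matrix

*Definition 2.1:* A signal $\mathbf X=(X_1,\dots,X_n)$ has *sparsity ratio* $\alpha>0$ if its components are independent copies of a variable $X$ with $\Pr(X\ne0)=\alpha$. As in [3], the nonzero values have unit power, so $\mathbf E X^2=\alpha$.

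The sensors observe

$$\mathbf Y=\mathbf G\mathbf X+\mathbf N,$$

where $\mathbf G\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,\rho/n)$ entries, $\mathbf N\sim\mathcal N(0,I_m)$, and $\mathbf X,\mathbf G,\mathbf N$ are independent. This is the full diversity model of [3] with SNR $\rho$. The law of $X$ and the value of $\rho$ do not depend on $n$.

### B. Distortion and the rate distortion function

Let $\mathcal X,\mathcal Z\subseteq\mathbb R$ be Borel sets, the signal and reconstruction alphabets, and let $d:\mathcal X\times\mathcal Z\to[0,\infty)$ be measurable. The theorem in [3] leaves $d$ unspecified. We make the customary assumption [5] that

$$\mathbf E\,d(X,z_0)<\infty\quad\text{for some } z_0\in\mathcal Z. \tag{1}$$

This holds for every bounded distortion and for squared error.

We use the general definition of mutual information [6, Section 8.5]:

$$I(X;Z)=\sup I([X];[Z]).$$

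Here the supremum is over pairs of finite Borel partitions of $\mathbb R$, and $[X],[Z]$ are the cells containing $X$ and $Z$. The *rate distortion function* is

$$R_X(D)=\inf\{I(X;Z):\ \mathbf E\,d(X,Z)\le D\},\qquad\inf\emptyset=\infty .$$

On finite alphabets, mutual information is convex in the channel for a fixed input law [6, Theorem 2.7.4]. This property passes to the supremum over partitions, so $R_X$ is convex as well as nonincreasing. Let $d_{\min}=\inf\{D:R_X(D)<\infty\}$. Then $R_X$ is infinite below $d_{\min}$ and continuous above it, so it is right-continuous at every $D\neq d_{\min}$. If both alphabets are finite, it is also right-continuous at $d_{\min}$, because the joint laws form a compact set on which information and distortion are continuous.

### C. Sensing capacity

An *estimator* is a measurable map $\psi$ that produces $\hat{\mathbf X}=\psi(\mathbf Y,\mathbf G)\in\mathcal Z^n$. Its failure event is

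$$F=\Big\{\frac1n\sum_{j=1}^n d(X_j,\hat X_j)>d_0\Big\}.$$

*Definition 2.2:* A rate $r\in(0,\infty]$ is *$d_0$-achievable* if there is a sequence of dimensions and estimators with $n\to\infty$, $n/m\to r$ and $\Pr(F)\to0$. The *sensing capacity* $C(d_0)$ is the supremum of these rates, or zero if there are none.

## III. Main results

*Theorem 3.1:* In the model of Section II, assume (1) and one of the following:

(a) $R_X$ is right-continuous at $d_0$. This is automatic if $d_0\ne d_{\min}$ or if both alphabets are finite.

(b) Reconstruction is exact: $d_0=0$, $\mathcal X\subseteq\mathcal Z$, and $d(x,z)=0$ if and only if $x=z$.

Then

$$C(d_0)\le\frac{\frac12\log(1+\alpha\rho)}{R_X(d_0)}, \tag{2}$$

where the right side is read as $\infty$ if $R_X(d_0)=0$ and as $0$ if $R_X(d_0)=\infty$.

*Proof:* Given in Section VI-A. ■

The two settings studied in [2], [3] are Hamming distortion on a discrete alphabet $\mathcal X=\mathcal Z$ and squared error on $\mathbb R$. In both, finite quantizers attain arbitrarily small distortion, so $d_{\min}=0$. Case (a) then covers $d_0>0$ and case (b) covers $d_0=0$. Thus (2) holds in both settings for **every** $d_0\ge0$. For an arbitrary distortion some condition at $d_{\min}$ is necessary, as Section VI-B shows.

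As an example, take $X\in\{0,1\}$ with Hamming distortion and $0\le d_0<\alpha\le\frac12$. Then $R_X(d_0)=H_2(\alpha)-H_2(d_0)$, where $H_2$ is the binary entropy [6, Theorem 10.3.1], and

$$C(d_0)\le\frac{\log(1+\alpha\rho)}{2\,(H_2(\alpha)-H_2(d_0))}.$$

At $d_0=0$ the right side vanishes as $\alpha\to0$. This is the observation of [3] that very sparse events are expensive to monitor.

## IV. Effect of Different Sensing Modalities

The proof uses the law of $\mathbf G$ only through a second moment. It therefore applies to deterministic, sparse and correlated matrices as well.

*Proposition 4.1:* Keep the hypotheses of Theorem 3.1, but let $\mathbf G$ be any matrix independent of $(\mathbf X,\mathbf N)$ with $\mathbf E\sum_{i,j}g_{ij}^2\le m\rho$. Then (2) holds with $\alpha$ replaced by $\operatorname{Var}X\le\alpha$.

*Proof:* The estimator knows $\mathbf G$, so observing $\mathbf Y$ is equivalent to observing $\mathbf U+\mathbf N$ with $\mathbf U=\mathbf G(\mathbf X-\mathbf E\mathbf X)$. We have $\mathbf E\|\mathbf U\|^2\le m\rho\operatorname{Var}X$. The proof in Section VI-A now applies with $s=\rho\operatorname{Var}X$. ■

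For support recovery, a bound involving the variance under the same normalization is due to Reeves and Gastpar [11, Theorem 1].

## V. Comparison with Existing Proofs

The substance of the theorem is Lemma 6.1 below. In its notation, the classical argument [6], [12], [14], adapted to the failure probability criterion, reads

$$\begin{aligned}
nI(X_T;Z_T)&\le\sum_j I(X_j;Z_j)&&\text{(convexity)}\\
&\le I(\mathbf X;\mathbf Z)&&\text{(superadditivity)}\\
&\le I(\mathbf X;\hat{\mathbf X})+1&&\text{(chain rule for the failure bit)}\\
&\le I(\mathbf X;\mathbf Y\mid\mathbf G)+1&&\text{(data processing)}\\
&=h(\mathbf Y\mid\mathbf G)-h(\mathbf N)+1&&\text{(additive noise identity)}\\
&\le\tfrac m2\log(1+\alpha\rho)+1&&\text{(Gaussian maximum entropy).}
\end{aligned}$$

This chain is short to write because each line invokes an earlier theorem. For signals that mix an atom with a density, those theorems are needed on general alphabets. Lemma 6.1 goes from the first expression to the last without any of them, using only Tonelli's theorem, Jensen's inequality and the Gaussian density. No entropy or mutual information of a vector appears. The limit $n\to\infty$ that follows is the same in both proofs.

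The closest argument is that of Kostina and Verdú [8, Theorem 1], whose calculation has the same shape as (5) below. In place of our function $f$ they use the $d$-tilted information. This is defined from a minimizer of the rate distortion problem, and its normalization [8, eq. (17)] is a result of Csiszár [7]. Deducing (2) from their bound also takes laws of large numbers for the source and channel terms. Our choice of $f$ removes the minimizer, the optimality condition and both laws of large numbers.

The other ingredients are known. The Jensen step amounts to joining the lower and upper variational bounds on mutual information of Barber and Agakov [4] (see also [9]), so that the mutual information between them drops out. Schieler and Cuff [13] compare the joint law induced by a source code with a memoryless backward channel. The random index and the fallback letter $z_0$ are standard devices in coding theorems. Our contribution is the combination of these ideas into the direct proof below.

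## VI. Appendix

One lemma serves for both discrete and continuous signals.

*Lemma 6.1:* Let $\mathbf X$ have i.i.d. components, let $\mathbf N\sim\mathcal N(0,I_m)$, and let $\mathbf X,\mathbf G,\mathbf N$ be independent. Let $\mathbf Y=\mathbf U+\mathbf N$, where $\mathbf U$ is a function of $(\mathbf X,\mathbf G)$ with $\mathbf E\|\mathbf U\|^2\le ms$. Suppose that $\mathbf Z$ always equals the output of one of two fixed estimators based on $(\mathbf Y,\mathbf G)$; the choice between them may depend on $\mathbf X$. If $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else, then

$$nI(X_T;Z_T)\le\frac m2\log(1+s)+1 .$$

*Proof:* Fix two finite partitions. For $x$ in cell $A$ of the first and $z$ in cell $B$ of the second, set

$$f(x,z)=\frac{\Pr(X_T\in A\mid Z_T\in B)}{\Pr(X_T\in A)},$$

with $f=0$ if either cell has probability zero. Since $X_T$ has the law of $X$, summing over $A$ gives

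$$\mathbf E f(X,z)\le1\quad\text{for every fixed } z. \tag{3}$$

Each $f(X_j,Z_j)$ takes finitely many values and is almost surely positive. By the definition of mutual information,

$$nI([X_T];[Z_T])=n\,\mathbf E\log f(X_T,Z_T)=\mathbf E\log\prod_{j=1}^n f(X_j,Z_j). \tag{4}$$

Let $\varphi$ and $q$ be the densities of $\mathcal N(0,I_m)$ and $\mathcal N(0,(1+s)I_m)$, and put $L=q(\mathbf Y)/\varphi(\mathbf N)$. Given $(\mathbf X,\mathbf G)$, the vector $\mathbf Y$ has density $\varphi(\mathbf y-\mathbf U)$, which cancels the denominator of $L$. Hence, for any estimator $\psi$,

$$\mathbf E\Big[L\prod_j f\big(X_j,\psi_j(\mathbf Y,\mathbf G)\big)\Big]=\int q(\mathbf y)\,\mathbf E\Big[\prod_j f\big(X_j,\psi_j(\mathbf y,\mathbf G)\big)\Big]d\mathbf y\le1. \tag{5}$$

The inequality holds because, for fixed $\mathbf y$ and $\mathbf G$, the factors are independent and have mean at most one by (3).

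Adding (5) for the two estimators gives $\mathbf E\big[L\prod_j f(X_j,Z_j)\big]\le2$. Jensen's inequality and (4) then yield

$$\begin{aligned}
nI([X_T];[Z_T])&\le1-\mathbf E\log L\\
&=1+\frac m2\log(1+s)+\frac{\log e}{2}\left(\frac{\mathbf E\|\mathbf Y\|^2}{1+s}-m\right).
\end{aligned}$$

The last term is at most zero, since $\mathbf E\|\mathbf Y\|^2=\mathbf E\|\mathbf U\|^2+m\le m(1+s)$. Taking the supremum over partitions completes the proof. ■

### A. Proof of Theorem 3.1

*Proof:* Write $c=\frac12\log(1+\alpha\rho)$ and take a sequence of estimators achieving the rate $r$. It suffices to show that $R_X(d_0)\le c/r$.

Set $\mathbf Z=\hat{\mathbf X}$ off the failure event $F$, and $\mathbf Z=(z_0,\dots,z_0)$ on $F$. A constant vector is an estimator, and $\mathbf E\|\mathbf G\mathbf X\|^2=m\alpha\rho$. Lemma 6.1 with $s=\alpha\rho$ therefore gives

$$I(X_T;Z_T)\le\frac{mc+1}{n}\longrightarrow\frac cr. \tag{6}$$

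*Case (a).* By construction,

$$\mathbf E\,d(X_T,Z_T)\le d_0+\delta_n,\qquad\delta_n=\mathbf E\big[d(X_T,z_0)\mathbf 1_F\big].$$

The variable $d(X_T,z_0)$ is integrable by (1), and its law does not depend on $n$. Since $\Pr(F)\to0$, it follows that $\delta_n\to0$. The definition of $R_X$ gives $R_X(d_0+\delta_n)\le I(X_T;Z_T)$. By (6) and right-continuity, $R_X(d_0)\le c/r$.

*Case (b).* Here $Z_T=X_T$ off $F$. For any fixed partitions, the finite joint law of $([X_T],[Z_T])$ therefore converges to that of $([X],[X])$, and (6) gives $I([X];[X])\le c/r$. Taking the supremum over partitions, we get $R_X(0)\le I(X;X)\le c/r$. ■

### B. A condition at $d_{\min}$ is necessary

The following example is not part of the proof. It shows that (1) alone does not imply (2) at $d_0=d_{\min}$.

Let the nonzero part of $X$ be Gaussian. Choose a measurable $w\ge0$ with $\Pr(w(X)>t)=1/(t\ln^2t)$ for all large $t$, so that $\mu=\mathbf E\,w(X)$ is finite. Take $\mathcal Z=(0,1]$ and $d(x,z)=w(x)+z$. Then (1) holds and $d_{\min}=\mu$. No pair $(X,Z)$ has mean distortion at most $\mu$, so $R_X(\mu)=\infty$, and (2) would assert that $C(\mu)=0$.

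Put $b=n/\ln n$. The probability that some $w(X_j)$ exceeds $b$ is at most $n/(b\ln^2b)\to0$. The average of the variables $\min(w(X_j),b)$ has mean $\mu-1/\ln b$ and variance $O(1/\ln^3n)$. By Chebyshev's inequality,

$$\Pr\Big(\frac1n\sum_j w(X_j)\le\mu-\frac1{2\ln b}\Big)\to1 .$$

Thus the constant estimate $\hat X_j=1/(2\ln b)$ succeeds with probability tending to one while ignoring the sensors, and $C(\mu)=\infty$.

## References

[1] S. Aeron, V. Saligrama, and M. Zhao, *Information theoretic bounds for compressed sensing*, IEEE Transactions on Information Theory **56** (2010); arXiv:0804.3439.

[2] S. Aeron, M. Zhao, and V. Saligrama, *On sensing capacity of sensor networks for the class of linear observation, fixed SNR models*, arXiv:0704.3434 (2007).

[3] ———, *Sensing capacity of sensor networks: Fundamental tradeoffs of SNR, sparsity and sensing diversity*, 2007.

[4] D. Barber and F. Agakov, *The IM algorithm: A variational approach to information maximization*, Advances in Neural Information Processing Systems, 2003.

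[5] T. Berger, *Rate distortion theory: A mathematical basis for data compression*, Prentice-Hall, 1971.

[6] T. M. Cover and J. A. Thomas, *Elements of information theory*, 2nd ed., Wiley, 2006.

[7] I. Csiszár, *On an extremum problem of information theory*, Studia Scientiarum Mathematicarum Hungarica **9** (1974), 57–71.

[8] V. Kostina and S. Verdú, *Lossy joint source-channel coding in the finite blocklength regime*, IEEE Transactions on Information Theory **59** (2013); arXiv:1209.1317.

[9] B. Poole, S. Ozair, A. van den Oord, A. A. Alemi, and G. Tucker, *On variational bounds of mutual information*, International Conference on Machine Learning, 2019; arXiv:1905.06922.

[10] Y. Rachlin, R. Negi, and P. Khosla, *Sensing capacity for discrete sensor network applications*, International Symposium on Information Processing in Sensor Networks, 2005.

[11] G. Reeves and M. Gastpar, *Approximate sparsity pattern recovery: Information-theoretic lower bounds*, IEEE Transactions on Information Theory **59** (2013); arXiv:1002.4458.

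[12] S. Sarvotham, D. Baron, and R. G. Baraniuk, *Measurements vs. bits: Compressed sensing meets information theory*, 44th Allerton Conference on Communication, Control, and Computing, 2006.

[13] C. Schieler and P. Cuff, *A connection between good rate-distortion codes and backward DMCs*, arXiv:1307.7770 (2013).

[14] C. E. Shannon, *Coding theorems for a discrete source with a fidelity criterion*, IRE National Convention Record, Part 4 (1959), 142–163.
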